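# CPDAG Identification by Structural Loss: A Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the identification theorem behind *Structural Agnostic Modeling* (Kalainathan et al., 2018): under the causal Markov, faithfulness and sufficiency assumptions, minimizing the structural loss over DAGs recovers the equivalence class of the true graph. The main difficulty is to show that two DAGs with the same skeleton and v-structures define the same factorization. This is usually done through d-separation, covered edge reversals or imsets. Here, one telescoping product puts the factorization in a form that is symmetric in the two graphs. The proof also gives exact equality of the loss within the class, a single regularization weight valid against all other DAGs, and an exponential error bound.

## 1. Problem settings

The goal is to recover a directed acyclic graph (DAG) $\mathcal G$ on $\{1,\dots,d\}$ from a dataset $D=\{\mathbf x^{(1)},\dots,\mathbf x^{(n)}\}$ of iid samples of $\mathbf X=(X_1,\dots,X_d)$. The vector $\mathbf X$ has a density $p$ with respect to a product of $\sigma$-finite measures (e.g. Lebesgue or counting measures). Neither positivity of $p$ nor finiteness of any entropy is assumed.

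For DAGs $\mathcal G$ and $\mathcal H$, the parent sets of node $j$ are written $G_j$ and $H_j$, and the numbers of edges $|\mathcal G|$ and $|\mathcal H|$. The *skeleton* of a DAG is its underlying undirected graph. A *v-structure* is a pattern $a\to c\leftarrow b$ with $a,b$ distinct and non-adjacent. Two DAGs are *equivalent*, written $\mathcal H\sim\mathcal G$, if they have the same skeleton and v-structures, that is, the same completed partially directed graph (CPDAG). Appendix B shows that defining equivalence through conditional independencies gives the same theorem.

### 1.1 Markov kernels and causal assumptions

Let $p(x_C)$ be the marginal density of $X_C$, with $p(x_\emptyset)=1$. For $j\notin C$, the Markov kernel $p(x_j\mid x_C)$ is $p(x_{C\cup\{j\}})/p(x_C)$ when $0<p(x_C)<\infty$, and is set to $p(x_j)$ otherwise. A point $\mathbf x$ is *regular* if all marginals are positive and finite there. Almost surely, every sample is regular.

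Each candidate DAG $\mathcal H$ defines the product
$$
p_{\mathcal H}(\mathbf x)=\prod_{j=1}^d p(x_j\mid x_{H_j}).
$$
Integrating out the variables in reverse topological order shows that $p_{\mathcal H}$ is a probability density.

The assumptions are the usual ones (Spirtes et al., 2000).

- **Causal sufficiency (CSA) and causal Markov (CMA).** The true graph $\mathcal G$ is a DAG on the observed variables, each of which is independent of its non-descendants given its parents. By the chain rule, $p=p_{\mathcal G}$ almost everywhere.
- **Causal faithfulness (CFA).** If $X_a\perp\!\!\!\perp X_b\mid X_C$, with $a,b$ distinct and outside $C$, then $C$ blocks every path between $a$ and $b$ in $\mathcal G$. That is, each such path has a non-collider in $C$, or a collider that is outside $C$ and has no descendant in $C$.

CFA is used only for paths with one or two edges, for which it gives:

> **(F)** If $X_a\perp\!\!\!\perp X_b\mid X_C$, then $a$ and $b$ are non-adjacent in $\mathcal G$, and a common neighbor $c$ satisfies $a\to c\leftarrow b$ in $\mathcal G$ if and only if $c\notin C$.

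### 1.2 Structural loss

The structural loss of Kalainathan et al. (2018) adds an edge penalty to one empirical conditional mutual information term per variable (Brown et al., 2012). With $\mathbf x_{-j}$ denoting all coordinates but the $j$-th, it reads
$$
\mathcal L_S^n(\mathcal H,D)=\sum_{j=1}^d\frac1n\sum_{\ell=1}^n\log\frac{p(x_j^{(\ell)}\mid \mathbf x_{-j}^{(\ell)})}{p(x_j^{(\ell)}\mid x_{H_j}^{(\ell)})}+\lambda_S|\mathcal H|.
$$
The numerators do not depend on $\mathcal H$, and $p_{\mathcal G}=p$. Hence, almost surely,
$$
\Delta_n(\mathcal H):=\mathcal L_S^n(\mathcal H,D)-\mathcal L_S^n(\mathcal G,D)
=\underbrace{\frac1n\sum_{\ell=1}^n\log\frac{p(\mathbf x^{(\ell)})}{p_{\mathcal H}(\mathbf x^{(\ell)})}}_{\text{lack of fit}}+\underbrace{\lambda_S\big(|\mathcal H|-|\mathcal G|\big)}_{\text{excess edges}}. \tag{1}
$$

Informally, both terms vanish inside the class of $\mathcal G$, while any other DAG either fails to reproduce $p$ or needs extra edges to do so.

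**Theorem 1 (Identification of the CPDAG).** *Assume CMA, CFA and CSA.*

*i) If $\mathcal H\sim\mathcal G$, then for all $n$ and $\lambda_S$,*
$$
\mathcal L_S^n(\mathcal H,D)=\mathcal L_S^n(\mathcal G,D)\quad\text{almost surely.}
$$

*ii) There is $\lambda^*>0$ such that, for every $\lambda_S\in(0,\lambda^*)$ and every DAG $\mathcal H\not\sim\mathcal G$, some constant $\kappa_{\mathcal H}\in[0,1)$ satisfies*
$$
\mathbb P\big(\mathcal L_S^n(\mathcal H,D)>\mathcal L_S^n(\mathcal G,D)\big)\ \ge\ 1-\kappa_{\mathcal H}^{\,n}\quad\text{for all } n.
$$

*Proof.* See Appendix A. ∎

This contains Theorem 1 of Kalainathan et al. (2018). There, i) is asserted in the large sample limit, and ii) is asserted without a rate, for some $\lambda_S$ that may depend on $\mathcal H$.

### 1.3 Discussion

The shortest earlier argument known to me combines three published ingredients.[^1]

1. A wrong density loses in likelihood on large samples.
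2. Under faithfulness, every sparsest DAG that factorizes $p$ has the skeleton and v-structures of $\mathcal G$ (Raskutti and Uhler, 2013, Lemma 2.2 and Theorem 2.5).
3. DAGs with the same skeleton and v-structures factorize the same densities (Verma and Pearl, 1990; Frydenberg, 1990).

The first two take a few lines each, and no novelty is claimed for them. The first is handled below by the classical bound through the Bhattacharyya coefficient (Chernoff, 1952), which avoids any discussion of integrability. The second is Lemma 3, proved by the separating-set reasoning of Spirtes et al. (2000).

Most of the work lies in the third ingredient, which is normally cited. Defining the equivalence class through distributions does not remove it, but only moves its use from i) to ii). Three routes to it are available.

- **Separation.** The classical route shows that the two graphs have the same separation statements, then uses the equivalence between factorization and the global Markov property.
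- **Covered edge reversals.** Chickering (1995, Lemmas 1–2 and Theorem 2) selects an edge by two successive extremal choices and shows by cases that it is covered. He then checks that reversing it preserves acyclicity and v-structures, and iterates. Bayes' rule shows that each reversal preserves the factorization. Recent invariance proofs still follow this route (Lauritzen and Zwiernik, 2026, Proposition 6.4; Grzegorczyk, 2026).
- **Imsets.** The factorization is encoded by a vector indexed by all sets of nodes (Studený, 2005). A proof can be assembled from Hemmecke et al. (2010, Theorem 3.2 and Lemma 3.9) by applying Möbius inversion, describing the transformed vector graphically, and determining its entries recursively from those on pairs and triples.

The contribution of this paper is to replace these arguments with the single identity in Eq. (3). It compares the two given graphs directly, with no paths, intermediate graphs or transforms. Its only graphical input is that a reversed edge cannot belong to a v-structure, an observation that Chickering (1995) also uses. For trees, writing a factorization with symmetric edge terms goes back to Chow and Liu (1968). The new point is that, for arbitrary equivalent DAGs, listing the parents in one graph in a topological order of the *other* makes the conditioning sets match. I have not found this identity in earlier work.

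[^1]: Kalainathan et al. defer their proof to an appendix that is absent from the version available to me. The comparison is therefore with the published arguments listed here.

## Appendix A. Proof of Theorem 1

### A.1 Equivalent graphs

**Lemma 2.** *For any density $p$ and any DAGs $\mathcal G\sim\mathcal H$, one has $p_{\mathcal G}=p_{\mathcal H}$ at every regular point.*

*Proof.* Adding $i$ to the conditioning set $C$ multiplies the kernel of $x_j$ by
$$
r(i,j\mid C):=\frac{p(x_j\mid x_{C\cup\{i\}})}{p(x_j\mid x_C)}=\frac{p(x_{C\cup\{i,j\}})\,p(x_C)}{p(x_{C\cup\{i\}})\,p(x_{C\cup\{j\}})},
$$
which is symmetric in $i$ and $j$.

Fix $j$, and list $G_j$ in a topological order $\prec$ of $\mathcal H$. As the skeletons agree, the list starts with the common parents $G_j\cap H_j$, which precede $j$. It ends with the nodes $i$ whose edge $i\to j$ is reversed in $\mathcal H$, which follow $j$. For each such $i$,
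$$
\{k\in G_j: k\prec i\}=G_j\cap H_i. \tag{2}
$$
Indeed, any $k\in G_j$ with $k\prec i$ is adjacent to $i$, since otherwise $k\to j\leftarrow i$ would be a v-structure of $\mathcal G$ but not of $\mathcal H$. So $k\in H_i$. Conversely, every element of $H_i$ precedes $i$.

Start from $p(x_j\mid x_{G_j\cap H_j})$ and add the remaining parents in this order. By Eq. (2), adding $i$ contributes the factor $r(i,j\mid G_j\cap H_i)$. Multiplying over $j$ gives
$$
\boxed{\;p_{\mathcal G}(\mathbf x)=\prod_{j=1}^d p(x_j\mid x_{G_j\cap H_j})\prod_{(i,j):\ i\in G_j,\ j\in H_i} r(i,j\mid G_j\cap H_i).\;} \tag{3}
$$
Exchanging $\mathcal G$ and $\mathcal H$ leaves the right-hand side unchanged, as is seen by renaming $i\leftrightarrow j$ in the second product. It therefore also equals $p_{\mathcal H}(\mathbf x)$. ∎

### A.2 Non-equivalent graphs

**Lemma 3.** *Assume (F). If $p_{\mathcal H}=p$ almost everywhere and $|\mathcal H|\le|\mathcal G|$, then $\mathcal H\sim\mathcal G$.*

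*Proof.* Let $\prec$ be a topological order of $\mathcal H$. Take any $a\prec b$ non-adjacent in $\mathcal H$, and set $C=\{k:k\prec b\}\setminus\{a\}$. Integrating $p=p_{\mathcal H}$ in reverse order gives, almost everywhere,
$$
p(x_{C\cup\{a,b\}})=p(x_{C\cup\{a\}})\,p(x_b\mid x_{H_b}).
$$
Since $H_b\subseteq C$, it follows that $X_a\perp\!\!\!\perp X_b\mid X_C$.

By (F), $a$ and $b$ are non-adjacent in $\mathcal G$. Thus the skeleton of $\mathcal G$ is contained in that of $\mathcal H$, and $|\mathcal H|\le|\mathcal G|$ forces them to be equal. For any common neighbor $c$ of such a pair $a\prec b$, (F) then gives
$$
a\to c\leftarrow b\text{ in }\mathcal G\iff c\notin C\iff b\prec c\iff a\to c\leftarrow b\text{ in }\mathcal H.
$$
So the v-structures also agree. ∎

### A.3 Comparing the losses

**i)** If $\mathcal H\sim\mathcal G$, then $|\mathcal H|=|\mathcal G|$. By Lemma 2, almost surely $p_{\mathcal H}=p_{\mathcal G}=p$ at every sample. Both terms of Eq. (1) vanish.

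**ii)** Let $\mathcal H\not\sim\mathcal G$. As $p$ and $p_{\mathcal H}$ are probability densities,
$$
\rho_{\mathcal H}:=\mathbb E\sqrt{\frac{p_{\mathcal H}(\mathbf X)}{p(\mathbf X)}}=\int\sqrt{p\,p_{\mathcal H}}=1-\frac12\int\big(\sqrt p-\sqrt{p_{\mathcal H}}\big)^2\le 1 .
$$
Markov's inequality, Eq. (1) and the independence of the samples give
$$
\mathbb P\big(\Delta_n(\mathcal H)\le0\big)\le\mathbb E\,e^{-n\Delta_n(\mathcal H)/2}=\kappa_{\mathcal H}^{\,n},
\qquad \kappa_{\mathcal H}:=\rho_{\mathcal H}\,e^{\lambda_S(|\mathcal G|-|\mathcal H|)/2}.
$$

- If $\rho_{\mathcal H}<1$, then $\kappa_{\mathcal H}<1$ for all sufficiently small $\lambda_S>0$.
- If $\rho_{\mathcal H}=1$, then $p_{\mathcal H}=p$ almost everywhere. Lemma 3 gives $|\mathcal H|>|\mathcal G|$, so $\kappa_{\mathcal H}<1$ for all $\lambda_S>0$.

There are finitely many DAGs on $d$ nodes, so one threshold $\lambda^*$ serves for all of them. ∎

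## Appendix B. Illustration and conventions

Nothing in this appendix is used in the proof above.

**Three variables.** For $\mathcal G:1\to2\to3$ and $\mathcal H:1\leftarrow2\leftarrow3$, Eq. (3) writes both factorizations as
$$
p(x_1)\,p(x_2)\,p(x_3)\;r(1,2\mid\emptyset)\;r(2,3\mid\emptyset).
$$
Adding $1\to3$ to $\mathcal G$ and $3\to1$ to $\mathcal H$ multiplies both by $r(1,3\mid\{2\})$, since then $G_3\cap H_1=\{2\}$.

**Faithfulness defined by entailment.** Say that a DAG *entails* an independence statement if the statement holds for every density that factorizes along the DAG. CFA is sometimes phrased as the requirement that $\mathcal G$ entail every independence of $p$. This also gives (F), because every statement entailed by $\mathcal G$ satisfies the conclusion of (F).

To see this, suppose that an edge $a-b$ or a path $a-c-b$ violates that conclusion. Take the linear model on $\mathcal G$ with independent standard Gaussian noises, weight $1$ on this edge or path, and weight $0$ elsewhere. The covariance of $X_a$ and $X_b$ given $X_C$ is $1$ for an edge, $1$ for a non-collider $c\notin C$, and $-1/3$ for a collider $c\in C$. So the statement is not entailed.

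**Equivalence defined by distributions.** If $\mathcal H\sim\mathcal G$ and a density $q$ satisfies $q=q_{\mathcal G}$, then Lemma 2 gives $q_{\mathcal H}=q$ almost everywhere on $\{q>0\}$. Both integrate to one, so they agree almost everywhere. Equivalent DAGs thus factorize the same densities, and hence entail the same independencies.

Conversely, let two DAGs entail the same independencies, and name them so that $|\mathcal H|\le|\mathcal G|$. The independencies used in the proof of Lemma 3 are entailed by $\mathcal H$, hence by $\mathcal G$, so they satisfy the conclusion of (F). That proof then gives $\mathcal H\sim\mathcal G$. The definitions therefore coincide, which recovers the characterization of Verma and Pearl (1990) and Frydenberg (1990).
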